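# Logistic Regression with Infinitely Many Rare Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Many classification problems have a huge number of classes, most of them observed only a few times. We find the limit of unpenalized multinomial logistic regression in this setting. The class sizes are arbitrary, the model need not be correct, and parameters may outnumber observations. Given a tail condition, the coefficients converge if and only if the classes overlap. The coefficient of each class is then the exponential tilt that moves one common background distribution onto the sample mean of that class. The background is the essentially unique solution of a mixture equation, and the limiting fit is the martingale Schrödinger bridge from the distribution of class means to the distribution of predictors. Owen's two class limit is a special case. For $K$ independent classes of equal size, with bounded predictors and means away from the boundary, all coefficients converge uniformly at rate $K^{-1/2}$.

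**Keywords:** exponential tilting, extreme classification, incidental parameters, martingale transport, softmax

## 1. Introduction

In face recognition, product categorization and word prediction, rare classes together can make up much or all of the data. The standard classifier for such problems is multinomial logistic regression, or softmax regression. With $K$ classes and $d$ predictors it has about $K(d+1)$ parameters. If each class is seen twice, there are only $2K$ observations, and classical likelihood theory does not apply.

Owen (2007) studied one rare class against one common class of growing size. He showed that the slope converges to the exponential tilt that moves the mean of the common class onto the sample mean of the rare one. He also suggested sharing the common distribution among many rare classes. That suggestion needs a dominant class. Without one, every class competes against other classes whose coefficients are estimated as poorly as its own.

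Our main result (Theorem 10) is that a limit exists anyway. Let $F$ be the limiting distribution of the predictors, and let $\mu$ be that of the class sample means $\bar x_k$, weighted by class size. Then the slopes satisfy $\hat\beta_k-\hat\beta_l\to b(\bar x_k)-b(\bar x_l)$, where

$$m=\frac{\int x\,e^{b(m)'x}\,dG(x)}{\int e^{b(m)'x}\,dG(x)}. \tag{1}$$

This is Owen's equation for a new distribution $G$, which we call the background. Let $G_m$ be the tilt of $G$ with mean $m$. The background is determined, up to tilting, by the requirement that its tilts mix back to the data:

$$F=\int G_m\,d\mu(m). \tag{2}$$

Among all pairs with $M\sim\mu$, $X\sim F$ and $E(X\mid M)=M$, the one with $X\mid M\sim G_M$ has the least mutual information. Its distribution is known as the martingale Schrödinger bridge.

If $F=N(c,\Sigma)$ and $\mu=N(c,\Sigma_\mu)$, with $\Sigma_\mu$ and $\Sigma-\Sigma_\mu$ positive definite, then

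$$\hat\beta_k-\hat\beta_l\to(\Sigma-\Sigma_\mu)^{-1}(\bar x_k-\bar x_l). \tag{3}$$

Logistic regression thus turns into linear discriminant analysis, even for classes of size two. Equation (3) places no further assumption on the shapes of the individual classes.

Section 2 works out one example where the limit holds and two where it fails. Section 3 states the overlap and tail conditions and proves some lemmas. Section 4 proves the limit theorem and a rate of convergence. Section 5 checks the conditions for several designs and recovers Owen's theorem. Section 6 discusses one-against-the-rest fitting, computation and open cases.

Owen's limit has been extended to other links and losses by Sei (2014) and Glasserman and Li (2021). Wang (2020) and Goldman and Zhang (2022) study sampling distributions. These papers have two classes, and high dimensional analyses such as Tan and Bellec (2023) keep the number of classes fixed. It is classical that, in a finite sample, the fitted classes are tilts of one measure (Anderson, 1972; Baker, 1994) and maximize an entropy (Berger et al., 1996). To our knowledge, the limit with many small classes has not been found before.

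Nutz and Wiesel (2024) obtained the exponential form of the martingale Schrödinger bridge on the line. Carlier et al. (2025) did so for compact supports in $\mathbb R^d$. Backhoff et al. (2026) give several characterizations, solve the Gaussian case, and report forthcoming general existence results of Hasenbichler, Pammer and Schrott. Our contribution concerns convergence to the bridge, which is delicate because martingale transport is unstable when $d\ge2$ (Brückerhoff and Juillet, 2022). Kazeykina et al. (2026) prove an entropy stability estimate for compact supports with $\mu$ in the interior. Mattesini and Wiesel (2026) give conditions for continuity of the optimal value under a fixed cost function. We prove convergence of the couplings and the individual coefficients in every dimension. The supports may be unbounded, and $\mu$ may reach the edge of the data, as it does whenever small classes are sampled independently.

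## 2. Examples

In each example $K$ classes are drawn independently, each has $n$ points, and $K\to\infty$.

First draw a class center $z\sim N(0,V)$ and then $n\ge2$ points from $N(z,W)$, with $W$ nonsingular. Then $F=N(0,V+W)$ and $\mu=N(0,V+W/n)$. The tilts of $G=N(0,(1-1/n)W)$ are its translates, so (2) holds and

$$b(m)=\frac{n}{n-1}\,W^{-1}m .$$

The fit recovers the within class covariance $W$, although the model has no parameter for it. It does so with the bias factor of Neyman and Scott (1948). For $n=2$ the log odds are twice those of discriminant analysis with $W$ known.

Next take $d=1$ and $n=2$. Each class is uniform on $(-1,0)$ or on $(0,1)$, with equal probability. The sign of $x$ separates the two groups of classes, so the coefficients diverge. The failure can be seen in the marginals, since $\int|x|\,dF=\int|x|\,d\mu$. Our overlap condition requires strict inequality for every integrable convex function that is not affine.

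Overlap alone is not enough. Tile the plane by regular hexagons. For each class, choose the hexagon centered at $z$ with probability proportional to $(1+\|z\|)^{-4}$, and draw two uniform points from it. Then $F$ has a finite mean and an infinite second moment.

Suppose that an integrable convex $\psi$ has $\int\psi\,dF=\int\psi\,d\mu$. Then $\psi$ is affine on each hexagon. Its gradient jumps across each edge by a multiple of the unit normal. The three jumps around a vertex sum to zero, so all the multiples are equal. Therefore $\psi$ is an affine function plus a multiple of

$$\psi_0(x)=\max_z\,(z'x-\|z\|^2/2)=\|x\|^2/2+O(1).$$

Since $\psi_0$ is not integrable, $\psi$ is affine, and overlap holds.

Yet the linear scores in $\psi_0$ identify the hexagon of every observation. Adding a large multiple of them to any fit moves all probability to classes in the correct hexagon and raises the likelihood. Maximizing the likelihood therefore confines each fitted class to its own hexagon, so the limiting classes are not tilts of one distribution. This example violates our tail condition.

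## 3. Notation

The $N$th data set has $N$ pairs $(x,y)$ with $x\in\mathbb R^d$ and $y\in\{1,\dots,K\}$. The dimension $d$ is fixed and $K$ may depend on $N$. Class $k$ has $n_k\ge1$ points, share $w_k=n_k/N$ and average $\bar x_k$. Let $F_N$ be the empirical distribution of all the $x$'s, and let $\mu_N=\sum_kw_k\delta_{\bar x_k}$.

We treat the data as nonrandom and assume throughout that

$$F_N\to F\ \text{ and }\ \mu_N\to\mu\ \text{ weakly},\qquad \int\|x\|\,dF_N\to\int\|x\|\,dF<\infty, \tag{4}$$

where $F$ is not concentrated on a hyperplane. Then $\|x\|$ is uniformly integrable under $F_N$, and $\mu$ has a finite mean. For independent and identically distributed (IID) classes, (4) holds almost surely if the class size and the class total of $\|x\|$ have finite expectations.

### 3.1 Likelihood Equations

We identify an affine function with its coefficients in $\mathbb R^{d+1}$. The fitted model is $\Pr(Y=k\mid X=x)=w_kr_k(x)$, where

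$$r_k=e^{\hat f_k-\varphi_N},\qquad \hat f_k(x)=\hat\alpha_k+\hat\beta_k'x,\qquad \varphi_N=\log\sum_lw_le^{\hat f_l}. \tag{5}$$

The usual intercept is $\hat\alpha_k+\log w_k$. The function $\varphi_N$ is convex, and $\sum_kw_kr_k(x)=1$ for every $x\in\mathbb R^d$. Subtracting one affine function from all the $\hat f_k$ leaves the model unchanged.

Apart from a constant, the log likelihood is $N\{\sum_kw_k\hat f_k(\bar x_k)-\int\varphi_N\,dF_N\}$. The likelihood equations are

$$\int r_k\,dF_N=1,\qquad\int(x-\bar x_k)\,r_k\,dF_N=0,\qquad k=1,\dots,K. \tag{6}$$

A single outlying class can prevent the maximum likelihood estimate (MLE) from existing. We therefore define a *sequence of fits* to be any choice of finite coefficients for which the errors in (6) tend to zero, uniformly in $k$, as $N\to\infty$. The MLE qualifies when it exists. Otherwise a late enough term of any maximizing sequence qualifies, because for fixed $N$ the log likelihood is bounded above and has bounded Hessian, so its gradient tends to zero along that sequence.

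In proving limits we may assume that (6) holds exactly. To see this, put $z_k=\int r_k\,dF_N$. Replace $w_k$ by $w_kz_k$, $\hat f_k$ by $\hat f_k-\log z_k$, and $\bar x_k$ by $z_k^{-1}\int xr_k\,dF_N$. This preserves $\varphi_N$ and (4), and it changes $\hat f_k$ and $\bar x_k$ by $o(1)$ uniformly in $k$.

Put $G_N=e^{-\varphi_N}F_N$. By (6), $e^{\hat f_k}G_N$ is a probability distribution with mean $\bar x_k$. The fitted joint distribution

$$\pi_N(dm,dx)=\sum_kw_k\,\delta_{\bar x_k}(dm)\,r_k(x)F_N(dx)$$

is a *martingale coupling* of $\mu_N$ and $F_N$. That is, it has those marginals and satisfies $E(X\mid M)=M$.

### 3.2 Overlap and Tail Conditions

Let $D$ be the interior of the convex hull of $\operatorname{supp}F$. It is the set of points that $F$ surrounds in Owen's sense. Every convex set of full $F$ measure contains $D$.

A compact $A\subset D$ lies in the interior of the hull of finitely many points of $\operatorname{supp}F$. So there are $\varepsilon>0$ and finitely many open balls of positive $F$ measure with this property: every half space $\{x:(x-m)'\omega>\varepsilon\}$ with $m\in A$ and $\|\omega\|=1$ contains one of the balls. If a measure $H$ gives each ball mass at least $\delta$, then for affine $f$ with slope $\beta$,

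$$\int e^f\,dH\le1\quad\Longrightarrow\quad f(m)+\varepsilon\|\beta\|\le\log(1/\delta)\quad\text{for all }m\in A. \tag{7}$$

**Definition 1** *The pair $(\mu,F)$ satisfies the overlap condition if $\int\psi\,dF>\int\psi\,d\mu$ for every $F$-integrable, lower semicontinuous, convex $\psi:\mathbb R^d\to(-\infty,\infty]$ that is not affine on $D$.*

For IID classes, this says that an integrable convex function that is affine on the hull of almost every class must be affine on $D$. It parallels the finite sample condition of Albert and Anderson (1984), because the maximum of a set of separating linear scores is convex and is affine on each class.

**Definition 2** *The pair $(\mu,F)$ satisfies the tail condition if there are a compact $B\subset D$ and $\theta\in(0,1)$ such that*

$$\mu(E^c)\le\theta F(E^c)\quad\text{for every closed convex }E\supset B, \tag{8}$$

*and the restriction of $\mu$ to $B^c$ has a Lebesgue density $p$ with $\int p\log_+p<\infty$.*

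Here $\log_+=\max(\log,0)$. Condition (8) says that class means are scarcer than individual points near the edge of the data. The tail condition holds if $\mu$ has compact support in $D$. It also holds if, outside $B$, $\mu$ has a bounded density and $\mu\le\theta F$. It requires no exponential moments, and it allows atoms in $B$, such as those produced by common classes.

We enlarge $B$ to a compact convex subset of $D$ whose interior contains the original set. Boundaries of convex sets are Lebesgue null, so $\mu(\partial E)=0$ for every convex $E\supset B$. Taking $E=\bar D$ in (8) then gives $\mu(D)=1$.

### 3.3 Technical Lemmas

Suppose that $g$ is affine and $e^gH$ is a probability distribution with mean $m$. Jensen's inequality gives

$$f(m)-g(m)\le\log\int e^f\,dH\quad\text{for every affine }f. \tag{9}$$

Suppose also that $H=e^{-\varphi}P$ for a probability distribution $P$ and a function $\varphi\ge0$. Integrating $\varphi-g\le e^{\varphi-g}-1$ against $e^gH$ gives

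$$0\le\int\varphi\,e^g\,dH\le g(m). \tag{10}$$

Both inequalities apply to $(H,g,m)=(G_N,\hat f_k,\bar x_k)$ when $\varphi_N\ge0$.

**Lemma 3** *Let $G$ be a finite measure with the same null sets as $F$. For each $m\in D$, a unique affine function $f_m(x)=a(m)+b(m)'x$ maximizes $f(m)$ subject to $\int e^f\,dG\le1$. The map $m\mapsto f_m$ is continuous. The function $\Phi(m)=f_m(m)$ is convex on $D$, with subgradient $b(m)$. If $g$ is affine and $e^gG$ is a probability distribution with mean $m$, then $g=f_m$.*

**Proof:** The feasible set is nonempty and convex, and it is closed by Fatou's lemma. By (7) the maximum is attained. The midpoint of two distinct maximizers would have integral less than one, and could be improved by adding a constant. So the maximizer is unique.

The function $\Phi$ is the supremum of the feasible affine functions. It is therefore convex and continuous on $D$, and $f_m$ supports it at $m$. If $m_j\to m$, then $f_{m_j}$ is bounded by (7). Every limit point is feasible and takes the value $\Phi(m)$ at $m$, which proves continuity. The last claim follows from (9). $\square$

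The constraint is active at the maximum, so $G_m=e^{f_m}G$ is a probability distribution.

**Definition 4** *A background for $(\mu,F)$ is a finite measure $G$ with the same null sets as $F$, such that $G_m$ has mean $m$ for $\mu$-almost every $m$ and (2) holds.*

A background defines a martingale coupling and a function,

$$\pi(dm,dx)=\mu(dm)\,G_m(dx),\qquad\varphi(x)=\log\int e^{f_m(x)}\,d\mu(m). \tag{11}$$

The function $\varphi$ is convex and lower semicontinuous, and $\varphi\le\Phi<\infty$ on $D$. Equation (2) says that $G=e^{-\varphi}F$. Replacing $G$ by a finite tilt $e^gG$, with $g$ affine, subtracts $g$ from $\varphi$ and from every $f_m$. It leaves $\pi$ unchanged.

The next lemma limits how strongly the classes can claim their own means. The bound does not involve the number of classes.

**Lemma 5** *Let $A$ be compact, with closed $\rho$-neighborhood $A_\rho$. If $0\le\varphi_N\le\lambda$ on $A_\rho$, where $\lambda\ge1$, then*

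$$\sum_{k:\,\bar x_k\in A}w_kr_k(\bar x_k)\le C\lambda^d,$$

*where $C$ depends only on $A$ and $\rho$.*

**Proof:** Let $\bar x_k\in A$ and $\|v\|\le\rho/\lambda$. By convexity,

$$\varphi_N(\bar x_k+v)\le(1-1/\lambda)\varphi_N(\bar x_k)+\varphi_N(\bar x_k+\lambda v)/\lambda\le\varphi_N(\bar x_k)+1.$$

The average of $e^{\hat\beta_k'v}$ over this ball of $v$'s is at least one. Hence $\int_{A_\rho}r_k\,dx\ge e^{-1}v_d(\rho/\lambda)^dr_k(\bar x_k)$, where $v_d$ is the volume of the unit ball. Multiply by $w_k$, sum, and use $\sum_kw_kr_k=1$. $\square$

**Lemma 6** *Assume the tail condition. Let $\psi:\mathbb R^d\to[0,\infty]$ be convex, lower semicontinuous and finite on $D$. Suppose that some pair with $M\sim\mu$ and $X\sim F$ satisfies*

$$E(\psi(X)\mid M)\le t\,\psi(M)+h(M),$$

*where $1\le t<1/\theta$ and $h\ge0$ is $\mu$-integrable. Then $\psi$ is $F$-integrable.*

**Proof:** Put $\psi_R=\min(\psi,R)$. Considering $\psi(M)<R$ and $\psi(M)\ge R$ separately shows that the hypothesis holds for $\psi_R$ too. Let $u_0=\max_B\psi$. For $u\ge u_0$, (8) gives $\mu(\psi>u)\le\theta F(\psi>u)$. Therefore

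$$\int\psi_R\,dF\le t\int_0^R\mu(\psi>u)\,du+\int h\,d\mu\le tu_0+t\theta\int\psi_R\,dF+\int h\,d\mu .$$

Rearrange and let $R\to\infty$. $\square$

## 4. Main Results

A vanishing fraction of the classes can contribute a large amount to the log likelihood. We therefore pass to the limit in the equations (6), without assuming that the maximized likelihood converges. Ghosal et al. (2022) take a similar view of ordinary entropic transport.

Lemma 7 shows that $\varphi_N$ does not blow up. Lemma 8 shows that subsequential limits are backgrounds, and Lemma 9 shows that there is only one. Compactness of normalized convex potentials, which we use in Lemma 7, also appears in the work of Backhoff-Veraguas et al. (2023) on Bass martingales.

**Lemma 7** *Assume the overlap and tail conditions. Fix $c$ in the interior of $B$. Subtract the tangent of $\varphi_N$ at $c$ from every $\hat f_k$, so that $\varphi_N\ge\varphi_N(c)=0$. Then the $\varphi_N$ are uniformly bounded on each compact subset of $D$.*

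**Proof:** It is enough to show that every subsequence has a further subsequence with this property. Put $\lambda_N=\max(1,\max_B\varphi_N)$ and $\psi_N=\varphi_N/\lambda_N$. Pass to a subsequence along which $\lambda_N$ converges in $[1,\infty]$, $\pi_N$ converges weakly to the law of a pair $(M,X)$, and $\psi_N(q)$ converges in $[0,\infty]$ at every rational point $q$.

Let $U$ be the interior of the convex hull of the rational points with finite limit. Then $U$ contains the interior of $B$. On $U$, the $\psi_N$ converge locally uniformly to a convex function $\psi$ (Rockafellar, 1970, Theorem 10.8). Extend $\psi$ to $\bar U$ by limits along rays from $c$, and put $\psi=\infty$ off $\bar U$. The result is convex and lower semicontinuous. We claim that

$$x_N\to x\quad\Longrightarrow\quad\liminf\psi_N(x_N)\ge\psi(x). \tag{12}$$

For $x\in\bar U$, use $\psi_N(x_N)\ge\psi_N(c+s(x_N-c))$ and let $s\uparrow1$. For $x\notin\bar U$, choose a rational $q\notin\bar U$ in the interior of the hull of $B\cup\{x\}$. For large $N$ it lies in the hull of $B\cup\{x_N\}$, so $\psi_N(q)\le\max(1,\psi_N(x_N))$. Since $\psi_N(q)\to\infty$, the claim follows.

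By (10),

$$\int\varphi_N\,r_k\,dF_N\le\hat f_k(\bar x_k)=\varphi_N(\bar x_k)+\log r_k(\bar x_k).$$

Let $\chi$ be continuous with values in $[0,1]$ and compact support $A\subset U$. Multiply the last display by $w_k\chi(\bar x_k)/\lambda_N$ and sum over $k$. We have $\chi\log r_k\le\log(1+1_Ar_k)$, and $\varphi_N=O(\lambda_N)$ near $A$. Jensen's inequality and Lemma 5 therefore give

$$\int\chi(m)\psi_N(x)\,d\pi_N\le\int\chi\psi_N\,d\mu_N+\frac{\log(1+C\lambda_N^d)}{\lambda_N}.$$

By (12), Skorokhod's representation and Fatou's lemma,

$$E\{\chi(M)\psi(X)\}\le E\{\chi(M)\psi(M)\}+\lim_N\frac{\log(1+C\lambda_N^d)}{\lambda_N}<\infty. \tag{13}$$

Since $\chi$ is arbitrary, $\Pr(M\in U,\ X\notin\bar U)=0$. As $\bar U\supset B$, it follows that

$$F(\bar U^c)\le\mu(U^c)=\mu(\bar U^c)\le\theta F(\bar U^c).$$

Hence $F(\bar U)=1$ and $U\supset D$. If $\lambda_N$ is bounded, the proof is complete.

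If $\lambda_N\to\infty$, then (13) gives $E(\psi(X)\mid M)\le\psi(M)$. By Lemma 6, $\psi$ is $F$-integrable, and $\int\psi\,dF\le\int\psi\,d\mu$. Overlap forces $\psi$ to be affine on $D$. Since $\psi\ge\psi(c)=0$, it vanishes on $D$. This contradicts $\max_B\psi=\lim\max_B\psi_N=1$. $\square$

Let $\Lambda_N=\sum_kw_k\delta_{(\bar x_k,\hat f_k)}$ be the joint distribution of class means and coefficients.

**Lemma 8** *Assume the tail condition, and suppose that $\varphi_N\ge0$.*

*(a) If the $\varphi_N$ are uniformly bounded on compact subsets of $D$, then $\Lambda_N$ is tight.*

*(b) If $\Lambda_N$ is tight along a subsequence, then along a further subsequence $G_N$ converges weakly to a background $G$. Along it, $\pi_N$ converges to the coupling (11), and $\Lambda_N$ converges to the law of $(M,f_M)$ for $M\sim\mu$.*

**Proof:** Given $\eta>0$, choose a compact $A\subset D$ with $\mu_N(A)>1-\eta$ for large $N$. Choose $y_1,\dots,y_J\in D$ whose hull contains some $A_\rho$. By Markov's inequality, the classes with $\max_j\hat f_k(y_j)>R$ have total weight at most $e^{-R}\sum_je^{\varphi_N(y_j)}$. This is below $\eta$ for large $R$. Every other class with $\bar x_k\in A$ has $\hat f_k(\bar x_k)+\rho\|\hat\beta_k\|\le R$, and $\hat f_k(\bar x_k)\ge0$ by (10). This proves (a).

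For (b), note that $G_N\le F_N$. We may therefore assume that $\Lambda_N\to\Lambda$ and $G_N\to G\le F$ weakly. By (5) and (6), the measure

$$\Pi_N(dm,df,dx)=e^{f(x)}\Lambda_N(dm,df)\,G_N(dx)$$

is a probability distribution with marginals $\Lambda_N$ and $F_N$. So it is tight. Testing against compactly supported continuous functions identifies its weak limit as $\Pi=e^{f(x)}\Lambda\otimes G$, whose marginals must be $\Lambda$ and $F$. In particular $F\ll G$, and $e^fG$ is a probability distribution for $\Lambda$-almost every $(m,f)$.

For continuous, compactly supported $\chi$, (6) gives $\int\chi(m,f)(x-m)\,d\Pi_N=0$. Uniform integrability carries this identity over to $\Pi$. So $e^fG$ has mean $m$ almost everywhere, and $f=f_m$ by Lemma 3. The $x$ marginal of $\Pi$ now gives (2). $\square$

For martingale couplings, the exponential form does not by itself yield optimality through the usual argument, because the potentials might not be integrable (Nutz and Wiesel, 2024, Remark 2.6). The tail condition supplies the integrability. Below, KL denotes relative entropy.

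**Lemma 9** *Assume the tail condition and let $G$ be a background. Then $\pi$ in (11) is the unique minimizer of $\mathrm{KL}(\,\cdot\mid\mu\otimes F)$ among martingale couplings of $\mu$ and $F$, and the minimum is finite. Any two backgrounds are tilts of each other.*

**Proof:** By subtracting a supporting affine function of $\varphi$, we may assume that $\varphi\ge0$. Then $\Phi\ge0$ on $D$, and (10) gives $\int\varphi\,dG_m\le\Phi(m)$ for almost every $m$. To use Lemma 6 we must bound $\Phi$ in terms of $\varphi$.

Let $Z(m)\in\mathbb Z^{2d}$ be the coordinatewise integer part of $(m,b(m))$, and put $q(z)=\mu(Z=z)$. If $Z(\tilde m)=Z(m)$, then $f_{\tilde m}(\tilde m)\ge f_m(\tilde m)$ gives

$$f_{\tilde m}(m)\ge\Phi(m)-(b(m)-b(\tilde m))'(m-\tilde m)\ge\Phi(m)-d.$$

Keeping only these $\tilde m$ in (11) shows that $\Phi-\varphi\le d-\log q(Z)$. Let $v(z)=(2+\|z\|)^{-2d-1}$. Then

$$-\log q(Z)\le-\log v(Z)+\frac{v(Z)}{q(Z)},\qquad\int\frac{v(Z)}{q(Z)}\,d\mu\le\sum_zv(z)<\infty.$$

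Since $\mu$ has a finite mean, there is a nonnegative $h_1\in L^1(\mu)$ with

$$\Phi\le\varphi+(2d+1)\log_+\|b\|+h_1. \tag{14}$$

Next fix $\eta>0$ and put $g=\|b\|e^{-\eta\Phi}$ on $D$. We have $b=\nabla\Phi$ Lebesgue almost everywhere. On any line, $e^{-\eta\Phi}$ is unimodal with values in $[0,1]$, so its total variation is at most two. Thus $\int|\partial_i\Phi|e^{-\eta\Phi}\,dm_i\le2/\eta$ along every line parallel to the $i$th axis. Let $u(m)=(2+\|m\|)^{-d}$, which is integrable over any $d-1$ of the coordinates. Fubini's theorem gives $\int_Dgu\,dm<\infty$.

Outside $B$ we have, $\mu$-almost everywhere,

$$\log_+g\le gu/p+\log_+p+d\log(2+\|m\|).$$

All three terms are $\mu$-integrable there, and $g$ is bounded on $B$. Hence $\log_+g\in L^1(\mu)$.

Insert $\log_+\|b\|\le\eta\Phi+\log_+g$ into (14). Choose $\eta$ so small that $t=\{1-(2d+1)\eta\}^{-1}$ lies in $(1,1/\theta)$. We obtain $\Phi\le t\varphi+h$ with $0\le h\in L^1(\mu)$. Lemma 6 now gives $\varphi\in L^1(F)$. By Jensen's inequality $\varphi\in L^1(\mu)$, and so $\Phi\in L^1(\mu)$.

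Let $\tilde\pi$ be any martingale coupling, with conditional distributions $\tilde\pi_m$. The function $\log(dG_m/dF)=f_m-\varphi$ is $\tilde\pi_m$-integrable for almost every $m$, so

$$\mathrm{KL}(\tilde\pi_m\mid F)=\mathrm{KL}(\tilde\pi_m\mid G_m)+\Phi(m)-\int\varphi\,d\tilde\pi_m .$$

Integrating over $m$ gives

$$\mathrm{KL}(\tilde\pi\mid\mu\otimes F)=\mathrm{KL}(\tilde\pi\mid\pi)+\int\Phi\,d\mu-\int\varphi\,dF.$$

This proves the first claim. It follows that all backgrounds have the same $G_m$ for almost every $m$. Each background is a tilt of any one of these distributions. $\square$

**Theorem 10** *Assume (4) and the tail condition. If the overlap condition holds, then so do the following.*

*(i) There is a background $G$, unique up to tilting. Its coupling $\pi$ is the unique martingale coupling of $\mu$ and $F$ with least mutual information.*

*(ii) For every sequence of fits, $\pi_N\to\pi$ weakly.*

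*(iii) Let $k=k(N)$ and $l=l(N)$ be classes whose means converge to points $m$ and $\tilde m$ of $D\cap\operatorname{supp}\mu$. For every sequence of fits,*

$$\hat\beta_k-\hat\beta_l\to b(m)-b(\tilde m),\qquad\hat\alpha_k-\hat\alpha_l\to a(m)-a(\tilde m),$$

*and $r_k(x)\to e^{f_m(x)-\varphi(x)}$ for $x\in D\cap\operatorname{supp}F$.*

*(iv) If also $\sup_N\int e^{\beta'x}\,dF_N<\infty$ for every $\beta$, then (iii) holds for all $m,\tilde m\in D$, and (1) holds for all $m\in D$.*

*If the overlap condition fails, then no background exists. Every sequence of fits then diverges, in the sense that the distributions $\sum_{k,l}w_kw_l\,\delta_{\hat f_k-\hat f_l}$ have no tight subsequence.*

**Proof:** Assume overlap, and normalize the fits as in Lemma 7. Every subsequence has a further subsequence along which the conclusions of Lemma 8(b) hold and $\varphi_N$ converges locally uniformly on $D$. With Lemma 9, this proves (i) and (ii). The limits in (iii) are unaffected by tilting $G$, so it is enough to prove them along such a subsequence.

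Let $\bar x_k\to m\in D$. Since $G_N\to G$, (7) applies to $G_N$ with a fixed $\delta$ for large $N$. Together with $\hat f_k(\bar x_k)\ge0$, it shows that $\hat f_k$ is bounded. Let $g$ be a limit point. Testing against compactly supported cutoffs gives $\int e^g\,dG\le1$. By Lemma 3, $g=f_m$ will follow once we show that $g(m)\ge f_m(m)$.

If $m\in\operatorname{supp}\mu$, then $(m,f_m)$ is in the support of the limit of $\Lambda_N$, because $f_m$ is continuous in $m$. So there are classes $j=j(N)$ with $\hat f_j\to f_m$. By (9), $\hat f_k(\bar x_k)\ge\hat f_j(\bar x_k)$, and the required inequality follows.

Under the hypothesis of (iv), $\int e^{2f_m}\,dG_N$ is bounded for every $m\in D$, so $\int e^{f_m}\,dG_N\to1$. Now (9) with $f=f_m$ gives the required inequality. In this case $G\le F$ has all exponential moments, and (1) is the first order condition for $f_m$.

Thus $\hat f_k\to f_m$ in both cases, and likewise $\hat f_l\to f_{\tilde m}$. On $D$ we have $e^{-\lim\varphi_N}F=G=e^{-\varphi}F$. By continuity, $\lim\varphi_N=\varphi$ on $D\cap\operatorname{supp}F$, which gives the limit of $r_k$.

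For the converse, suppose that a background exists. Let $\psi$ be convex and $F$-integrable, with $\int\psi\,dF\le\int\psi\,d\mu$. Then Jensen's inequality $\int\psi\,dG_m\ge\psi(m)$ is an equality for almost every $m$. For such an $m$, $\psi$ agrees $G_m$-almost everywhere with an affine function supporting it at $m$. The set of agreement is convex and has full $F$ measure, so it contains $D$. Hence overlap holds.

Finally, suppose that the coefficient differences are tight along a subsequence. After subtracting coordinatewise weighted medians, the coefficients themselves are tight. Take a set of classes with total weight at least $1/2$ and uniformly bounded coefficients, and let $\bar f_N$ be their weighted average. Jensen's inequality gives $\varphi_N\ge\bar f_N-\log2$. Subtracting the right side from every $\hat f_k$ preserves tightness and makes $\varphi_N\ge0$. Lemma 8(b) then produces a background, so overlap holds. $\square$

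When the class means stay away from the boundary, there is also a rate. For an integer $s\ge1$, define

$$\Delta_N=\sup_g\Big\{\Big|\int g\,d(F_N-F)\Big|+\Big|\int g\,d(\mu_N-\mu)\Big|\Big\},$$

where $g$ ranges over functions whose derivatives of orders $0,\dots,s$ are bounded by one. The proof linearizes (2), as Carlier and Laborde (2020) do for Schrödinger systems without a martingale constraint.

**Theorem 11** *Assume (4) and overlap. Suppose that all predictors lie in a fixed closed ball $S$, and all class means lie in a fixed compact $A\subset D$. Then for large $N$ the MLE exists and is unique up to a common affine function. It satisfies*

$$\max_{k,l}\big\|(\hat f_k-\hat f_l)-(f_{\bar x_k}-f_{\bar x_l})\big\|=O(\Delta_N).$$

*For $K$ IID classes of a fixed size, the left side is $O_P(K^{-1/2})$.*

**Proof:** The tail condition holds with $B=A$. By Theorem 10(iv) and compactness of $A$, the displayed maximum tends to zero for every sequence of fits. If the MLE failed to exist for infinitely many $N$, then maximizing sequences would supply fits with unbounded coefficient differences, a contradiction. Uniqueness follows from strict concavity in the differences, since $F_N$ is not on a hyperplane for large $N$.

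Normalize the MLE so that $\max_k\|\hat f_k-f_{\bar x_k}\|\to0$. Then $u_N=\varphi_N-\varphi\to0$ in the supremum norm of $C(S)$. After a further affine shift of size $o(1)$, $\|u_N\|$ equals the distance from $u_N$ to the affine functions.

For $u\in C(S)$, let $f_m^u$ be the function of Lemma 3 for the measure $e^{-u}G$. With $z=(1,x')'$, it solves

$$\int z\,e^{f-u}\,dG=(1,m')'. \tag{15}$$

For $\|u\|\le1$ and $m$ near $A$, these solutions are bounded by (7). The Jacobian $\int zz'e^{f-u}\,dG$ is uniformly positive definite for bounded $f$. By the implicit function theorem, $f_m^u$ has bounded derivatives of each order in $(m,u)$. Its derivative in $u$ at zero is $P_m$, the projection onto affine functions in $L^2(G_m)$. Hence

$$\log\int e^{f_m^u}\,d\mu(m)=\varphi+Tu+O(\|u\|^2),\qquad Tu=\int e^{f_m-\varphi}\,P_mu\,d\mu(m). \tag{16}$$

The functions $zr_k$ have uniformly bounded derivatives up to order $s$ near $S$. Replacing $F_N$ by $F$ in (6) therefore shows that $\hat f_k$ solves (15), for $u=u_N$ and $m=\bar x_k$, with error $O(\Delta_N)$. Thus

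$$\hat f_k=f_{\bar x_k}^{u_N}+O(\Delta_N)\quad\text{uniformly in }k. \tag{17}$$

Insert (17) into the definition of $\varphi_N$, and replace $\mu_N$ by $\mu$ at a further cost of $O(\Delta_N)$. Then (16) gives

$$\|(I-T)u_N\|=O(\Delta_N+\|u_N\|^2).$$

The operator $T$ is compact on $C(S)$ by the Arzelà–Ascoli theorem, and it fixes affine functions. Conversely, if $Tu=u$, then

$$\iint u^2\,dG_m\,d\mu=\int u\,Tu\,dF=\iint(P_mu)^2\,dG_m\,d\mu .$$

So $u$ agrees $F$-almost everywhere with an affine $g$, and $u=Tu=Tg=g$ on $S$. Thus $I-T$ has closed range, and its kernel consists of the affine functions. It follows that $\|u_N\|\le C\|(I-T)u_N\|$. Since $u_N\to0$, we get $\|u_N\|=O(\Delta_N)$, and (17) gives the bound.

For IID classes take $s>d/2$. After multiplication by a fixed cutoff, the test functions in $\Delta_N$ are bounded in the Sobolev space $H^s$, where point evaluation is bounded. Both $F_N-F$ and $\mu_N-\mu$ are averages of $K$ independent, centered, bounded elements of the dual Hilbert space. Hence $E\Delta_N^2=O(1/K)$. $\square$

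## 5. Illustration

We now check the conditions in several designs.

**Owen's design.** Take a common class with distribution $F_0$ and one fixed rare class with mean $\bar x\in D$. Then $F=F_0$, and $\mu$ is the point mass at the mean of $F_0$. The tail condition is immediate. The measure $G=F_0$ is a background, so overlap holds. Our proof of convergence does not need $F_N$ to be discrete, so the common class may enter through $F_0$ itself, as in Owen's likelihood. When $F_0$ has all exponential moments, Theorem 10(iv) gives his Theorem 8.

**Gaussian marginals.** In the setting of (3), the density of $\mu$ is bounded, and its ratio to the density of $F$ tends to zero at infinity. So the tail condition holds. The measure $N(c,\Sigma-\Sigma_\mu)$ is a background, which proves overlap and gives (3).

**Bounded predictors.** Let the classes be IID. Each has a fixed number $n\ge2$ of independent points from its own random density on a convex body. Suppose that all these densities lie between two positive constants. A convex function that is affine on almost every class is affine on every segment in $D$, by continuity, so overlap holds.

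If a class mean is within $\eta$ of the boundary, then all its points are within $n\eta$ of a supporting hyperplane. The convolution formula then shows that the density of $\mu$ is $O(\eta)$ there. The density of $F$ is bounded below, so the tail condition holds.

**Normalized predictors.** Use the same design on the unit sphere, with $d\ge2$ and densities taken relative to the uniform distribution $\sigma$. Overlap follows as before, because almost every chord is available.

We have $\mu\le C\mu_0$, where $\mu_0$ is the law of the mean of $n$ uniform points. For $n=2$ its density is proportional to $\|m\|^{-1}(1-\|m\|^2)^{(d-3)/2}$, which has $\int p\log_+p<\infty$. Convolution preserves this property for larger $n$. Let $B$ be the ball of radius $1-\eta$. If $E\supset B$ is convex and $m\notin E$, then $m/\|m\|\notin E$. Rotation invariance gives

$$\mu(E^c)\le C\,\mu_0(\|m\|>1-\eta)\,\sigma(E^c).$$

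Since $F$ dominates a multiple of $\sigma$, (8) holds for small $\eta$.

**A design covered by Theorem 11.** Let each class be a pair drawn uniformly from $\{(x_1,x_2):\|x_1\|,\|x_2\|,\|x_1+x_2\|\le1\}$. The class means lie in the ball of radius $1/2$. A convex function that is affine on almost every class is affine on that ball and along every diameter, so overlap holds. There are $(K-1)(d+1)$ free parameters and $2K$ observations. Nevertheless the MLE eventually exists, and every slope difference is within $O_P(K^{-1/2})$ of $b(\bar x_k)-b(\bar x_l)$.

## 6. Discussion

In the limit, a class affects its own coefficients only through its size and its mean. All the other classes act on it through the single distribution $G$. We close with two consequences and the cases that remain open.

### 6.1 One Class Against the Rest

Fitting each rare class against all the remaining data gives Owen's limit, which tilts $F$. The joint fit tilts $G$. The two families of tilts agree only if $\varphi$ is affine $F$-almost everywhere. On $D$, the Hessian of $\varphi$ is the covariance of $b(M)$ under a distribution equivalent to $\mu$. So when $\operatorname{supp}F$ has an interior, agreement requires $\mu$ to be a point mass.

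The difference can be large. In the first example of Section 2, both methods rank classes by the distance from $x$ to $\bar x_k$. The joint fit uses the metric $W^{-1}$, and the separate fits use $(V+W)^{-1}$. Take $W=I$ and $V=\operatorname{diag}(\tau^2,0,\dots,0)$, and consider the probability that a new point ranks its own class above an independent one.

For the joint fit this probability tends to one as $\tau\to\infty$. For the separate fits, the first coordinate contributes only $O_P(1)$ to the difference of squared distances, while the other coordinates contribute symmetric noise of order $\sqrt d$. Their probability tends to $1/2$ as $\tau\to\infty$ and then $d\to\infty$.

### 6.2 Computation

One gradient of the full likelihood costs $O(NKd)$, which is quadratic in $K$ when the classes are small. Taddy (2015) decouples the classes by plugging in an estimate of the normalizing term. Our results identify the right plug-in and show that a subsample of classes determines it.

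In the IID setting of Theorem 11, fit the model to $K_0$ classes and keep the resulting measure $G_N$. For each remaining class, solve the convex problem of Lemma 3 with that measure. The argument for (17) applies to this tilt at any $m\in A$, so the error is $O_P(K_0^{-1/2})$ uniformly over classes. At fixed accuracy the total cost is linear in $K$. A new class can be added from its size and mean alone.

### 6.3 Remaining Cases

We have kept $d$ fixed and have not tracked how the constants depend on it. The hexagon example shows that the tail condition cannot be dropped, but we do not claim that it is the weakest possible. It excludes designs in which a positive fraction of class means lie on the boundary of $D$, as often happens with binary predictors. Theorem 11 also excludes classes of fixed size whose points are IID within each class, since some of their means approach the boundary. For such designs in Section 5 we have proved convergence, and the rate remains open.
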